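# On the Price of Forbidding Gaps in Aligning Multiple Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berman, DasGupta, Kao and Wang compare $k$ partitions, each with $q$ sets, by arranging their sets in $q$ columns and summing the symmetric differences within the columns. We ask what is gained by using more columns and leaving gaps, as one does in aligning sequences. We show that forbidding gaps increases the optimum by a factor of at most $\frac32-\frac1k$, and that this is attained for every $k\ge2$. For three perfect matchings forming a triangle-free cubic graph, it does not increase the optimum at all. For $q\ge3$ and unrestricted $k$, $\Theta(q/\sqrt\varepsilon)$ columns are sufficient, and in the worst case necessary, to come within $1+\varepsilon$ of the optimum with gaps. For every fixed $\varepsilon\in(0,1]$, a randomized polynomial-time algorithm that uses $O(q/\sqrt\varepsilon)$ columns comes within $1.45+\varepsilon$ of that optimum in expectation. For small $\varepsilon$ and large $k$, no method restricted to $q$ columns has this guarantee, whatever its running time.

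**Keywords:** approximation algorithms, consensus clustering, mean partition, multidimensional assignment.

## 1 Introduction

Before several clusterings of the same data can vote, one must decide which of their clusters correspond. Gusfield [9] treated two partitions by bipartite matching. Berman, DasGupta, Kao and Wang [4] formulated the problem $\mathrm{PC}_k$ for $k$ partitions with $q$ sets each. They proved it MAX-SNP-hard for $k=3$ and gave a $\left(2-\frac2k\right)$-approximation.

In $\mathrm{PC}_k$ every cluster must have a counterpart in every other partition, even in one that failed to detect it. Dropping this requirement gives the following problem, where $\Delta(S,T)$ is the size of the symmetric difference of $S$ and $T$.

> **Problem name:** $k$-partition clustering with gaps ($\mathrm{GPC}_k$)
>
> **Instance:** Partitions $P_1,\dots,P_k$ of a finite set $\Sigma$, each into $q$ nonempty sets called *blocks*. Blocks of different partitions are treated as distinct objects.
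>
> **Valid Solutions:** An *alignment* $\sigma$, that is, a division of the $kq$ blocks into *columns*, each holding at most one block of each partition.
>
> **Notation:** $C_j$ is the block of $P_j$ in column $C$. If there is none, then $C_j=\emptyset$ and $C$ has a *gap* for $P_j$.
>
> **Objective:** *minimize* $f(\sigma)=\sum_{C\in\sigma}cost(C)$, where $cost(C)=\sum_{j<r}\Delta(C_j,C_r)$.

The alignments with $q$ columns are exactly the gap-free ones, and they are the solutions of $\mathrm{PC}_k$. A special case of $\mathrm{GPC}_3$ occurs inside the hardness proof of [4]. That proof relaxes a matching problem, AlMa, to an edge partition problem, StEP, and notes that solutions of the latter need not solve the former. As we explain in Section 3, StEP amounts to AlMa with gaps. This suggests our question: *how much does it cost to forbid gaps, and how many of them are needed?* We know of no earlier treatment of it.

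The closest earlier bound comes from [4], whose algorithm is the hub heuristic that Bandelt, Crama and Spieksma [3] analyzed for general metrics. Its analysis compares with optimal alignments of pairs of partitions, which gaps cannot improve. It therefore bounds the price of forbidding gaps by $2-\frac2k$ and approximates $\mathrm{GPC}_k$ within the same factor. One can also view $\mathrm{GPC}_k$ as a multi-multiway cut problem, for which an $O(\log k)$-approximation is known [2]. The scheme of Wang and Xie [12] for Wasserstein barycenters solves a fractional version, in which a block may be spread over several columns. Consensus clustering that counts pairs of elements [1] has a different objective.

Our results also apply to the *mean partition* [7, 10], the soft clustering with the least total squared distance to the optimally relabeled inputs. If it may have $Q$ classes, that total is $\frac1k$ times the least cost of an alignment with at most $Q$ columns.

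### 1.1 Basic Definitions

Let $OPT_Q$ be the least cost of an alignment with at most $Q$ columns. Thus $OPT_q$ is the optimum of $\mathrm{PC}_k$, and $OPT_\infty$ is that of $\mathrm{GPC}_k$. Write $[k]=\{1,\dots,k\}$, and let $x_j$ be the block of $P_j$ that contains $x\in\Sigma$. Two blocks are *separated* if they lie in different columns.

If column $i$ holds $n_i$ of the blocks $x_1,\dots,x_k$, then $x$ contributes $n_i(k-n_i)$ to its cost. Hence
$$f(\sigma)=\sum_{x\in\Sigma}\left|\{(j,r)\in[k]^2 : x_j\text{ and }x_r\text{ are separated}\}\right|. \tag{1}$$

### 1.2 Brief Summary of Our Results

- For every $k\ge2$ we have $OPT_q\le\left(\frac32-\frac1k\right)OPT_\infty$, and the factor is best possible (Theorem 1).
- For three perfect matchings forming a triangle-free cubic graph, $OPT_q=OPT_\infty$ (Theorem 4).
- For $Q\ge q\ge3$, the supremum of $OPT_Q/OPT_\infty$ over all $k$ and all instances is $1+\Theta(q^2/Q^2)$ (Theorems 1 and 7).
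- For all $k$ and fixed $\varepsilon\in(0,1]$, $\mathrm{GPC}_k$ has a randomized approximation algorithm with expected ratio $\frac{29}{20}+\varepsilon$ that uses $O(q/\sqrt\varepsilon)$ columns (Theorem 8).
- The same tools give *gap-free* alignments with expected ratio $\frac{64}{51}$ for $k=3$ and $\frac{18}{13}$ for $k=4$, where [4] gives $\frac43$ and $\frac32$ (Theorem 13).

## 2 The Exact Price of Forbidding Gaps

**Theorem 1** *For every $k\ge2$, the maximum of $OPT_q/OPT_\infty$ over the instances with $k$ partitions and $OPT_\infty>0$ is $\frac32-\frac1k$.*

The next two lemmas prove the two directions.

**Lemma 2 (closing all gaps)** *Any alignment $\sigma$ can be turned in polynomial time into a gap-free alignment of cost at most $\left(\frac32-\frac1k\right)f(\sigma)$.*

**Proof.** For $h\in[k]$, keep the $q$ columns that hold a block of $P_h$. Each $P_j$ has as many gaps in these columns as it has blocks outside them. Move those blocks into the gaps arbitrarily, and call the result $\sigma_h$.

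Fix $x$, and let column $i$ of $\sigma$ hold $n_i$ of its blocks. There are $n_i$ choices of $h$ for which $x_h$ lies in column $i$. For each of them these $n_i$ blocks stay together in $\sigma_h$, and none of the other $k-n_i$ blocks is separated from itself. So the contribution of $x$ to (1) is at most
$$k^2-n_i^2-(k-n_i)=(k-n_i)(k-1+n_i).$$
Its average over $h$ is therefore at most
$$\frac1k\sum_i n_i(k-n_i)(k-1+n_i)=\frac1k\sum_{i\ne i'}n_in_{i'}\left(k-1+\frac{n_i+n_{i'}}2\right)\le\left(\frac32-\frac1k\right)\sum_{i\ne i'}n_in_{i'},$$
where the sums run over ordered pairs and we used $n_i+n_{i'}\le k$. The last sum is the contribution of $x$ to $f(\sigma)$. Summing over $x$ shows that the best $\sigma_h$ meets the bound. ∎

**Lemma 3 (one extra column can give the full gain)** *For every $k\ge2$ there is an instance with $q=k$, $OPT_{q+1}\le2k(k-1)$ and $OPT_q\ge(3k-2)(k-1)$.*

**Proof.** Let $\Sigma$ be the disjoint union of $[k]$ and a set $K$ of size $2k$. Partition $P_j$ has the *large* block $K\cup\{j\}$ and the singletons $\{i\}$ for $i\in[k]\setminus\{j\}$.

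Put the large blocks in one column, which costs $k(k-1)$. For each $i$, put the $k-1$ copies of $\{i\}$ in one column, which costs $k-1$. This proves the first bound.

Now consider a gap-free alignment. If it separates two large blocks, each element of $K$ contributes at least $2(k-1)$, for a total of at least $4k(k-1)$. Otherwise, each of the other $k-1$ columns holds $k$ singletons. They are not all equal, because $\{i\}\notin P_i$, so the column costs at least $2(k-1)$. The total is at least $k(k-1)+2(k-1)^2=(3k-2)(k-1)$. ∎

This completes the proof of Theorem 1. The proof needs each $P_j$ to cover $\Sigma$. If the large blocks are deleted from the instance of Lemma 3, the same count gives the ratio $2-\frac2k$. So the triangle inequality for $\Delta$ alone cannot improve the bound that follows from [3, 4].

## 3 Equality of the Optima for Triangle-free AlMa

In AlMa, the partitions are three disjoint perfect matchings on a set $\Sigma$ of $2q$ nodes, and the cost is $f/2$. We regard the matchings as the edge colors of a cubic graph, which we assume to be triangle-free.

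A solution of StEP divides the edges into connected parts in which no color repeats. In the terminology of [4], each part is a *star* (three edges at one node), a *crescent* (a path of three edges), a *pair* (a path of two edges) or a *single*. Parts other than stars are *irregular*, and their number is to be minimized.

**Theorem 4** *If a triangle-free instance of AlMa has StEP optimum $z$, then $OPT_q=OPT_\infty=6q+2z$.*

Every solution of StEP is an alignment with gaps. Conversely, by (1), splitting the columns of an alignment into connected parts does not change its cost. A star contains three unordered pairs of adjacent edges, while an irregular part has one fewer such pair than it has edges. So a solution with $z'$ irregular parts costs $12q-2(3q-z')=6q+2z'$. This gives $OPT_\infty=6q+2z$, and it remains to remove the gaps.

**Lemma 5 (packing the parts)** *A solution of StEP with at least as many singles as pairs can be made into a gap-free alignment of no greater cost.*

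**Proof.** Let $m$ be the number of parts with three edges, $s_j$ the number of singles of color $j$, and $p_j$ the number of pairs that miss color $j$. Counting edges of color $j$ gives $q=m+s_j+(p_1+p_2+p_3-p_j)$. Thus $t=s_j-p_j$ does not depend on $j$, and $t\ge0$ by assumption. Join each pair with a single of its missing color, and group the remaining singles into $t$ full columns. By (1), merging does not increase the cost. ∎

**Lemma 6 (exchanging pairs and singles)** *If an optimal solution of StEP has $p$ pairs and $s$ singles, then some optimal solution has $s$ pairs and $p$ singles.*

**Proof.** Make one endpoint of each edge its *owner*. The center of a star or pair owns its edges. A single is owned by either endpoint. In a crescent $a,u,v,b$, node $u$ owns $ua$ and $uv$, and node $v$ owns $vb$. In every part other than a single, each owner is incident to at least two edges of the part.

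Suppose a node $u$ owns edges of two parts. Since $u$ has degree three, one part is a single and the other is a single, a pair or a crescent. In the first case, merge them into a pair. In the other two cases, replace them by the star at $u$ and at most one single. Either change contradicts optimality. So each node owns edges of at most one part.

Now give every edge to its other endpoint. Each node then owns exactly the incident edges that it did not own before:

- A node that owned nothing owns a star, and the center of a star owns nothing.
- The center of a pair owns a single, and the owner of a single owns a pair.
- For a crescent $a,u,v,b$, let $uu'$ and $vv'$ be the third edges at $u$ and $v$. These two nodes now own $u'u$, $uv$ and $vv'$. Edge $uu'$ has the color of $vb$, edge $vv'$ has the color of $ua$, and $u'\ne v'$ since there are no triangles. So the three edges form a crescent.

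These parts form a solution with the same number of crescents, $s$ pairs and $p$ singles. ∎

By Lemma 6, some optimal solution satisfies the assumption of Lemma 5, which proves Theorem 4. The hard instances of [4] are triangle-free, so $\mathrm{GPC}_3$ is also MAX-SNP-hard.

## 4 The Number of Columns Needed

**Theorem 7**

**(i)** *For every integer $Q>q$, any alignment $\sigma$ can be turned in randomized polynomial time into an alignment with at most $Q$ columns and expected cost at most $\left(1+\frac{4q^2}{(Q-q)^2}\right)f(\sigma)$.*

**(ii)** *For all integers $Q\ge q\ge3$ there is an instance, with $k=\binom{2Q}{q-1}$, for which $OPT_Q\ge\left(1+\frac{(q-1)(q-2)}{32Q^2}\right)OPT_\infty>0$.*

In particular, any $Q\ge q+2q/\sqrt\varepsilon$ guarantees a factor $1+\varepsilon$, and for $q\ge3$ no $Q<q/(12\sqrt\varepsilon)$ does.

**Proof.** **(i)** Let $\gamma=\frac{2q}{Q+q}$. Call a column *heavy* if it has more than $\gamma k$ blocks, and *light* otherwise. There are at most $q/\gamma=\frac{Q+q}2$ heavy columns. Keep them, and use the remaining $B\ge\frac{Q-q}2$ available columns as bins.

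Process the light columns in random order, sending each to an independent uniformly random bin. A block is *evicted* if its bin already holds a block of the same partition. At the end, place the evicted blocks in arbitrary gaps, which exist because $Q\ge q$.

A pair $x_j,x_r$ becomes newly separated only if both blocks lay in one light column and one of them was evicted. At most $2(q-1)$ other columns hold a block of $P_j$ or $P_r$. Each comes earlier and chooses the same bin with probability at most $\frac1{2B}$. So the pair becomes separated with probability at most $\frac qB\le\frac{2q}{Q-q}$.

If a light column holds $n_i$ blocks of $x$, then $n_i\le\gamma k$. The number of ordered pairs at risk in it is at most
$$n_i^2\le\frac\gamma{1-\gamma}\,n_i(k-n_i)=\frac{2q}{Q-q}\,n_i(k-n_i).$$
Summing over columns and elements, the expected increase is at most $\frac{4q^2}{(Q-q)^2}f(\sigma)$.

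**(ii)** Let $N=2Q$, and let $\Sigma$ be the disjoint union of $[N]$ and a set $K$ of size $Nk^2$. For each $(q-1)$-subset $A$ of $[N]$, create the partition consisting of the singletons of $A$ and the large block $\Sigma\setminus A$. Each $\{i\}$ occurs in $a$ partitions, and any two distinct singletons occur together in $b$ partitions, where
$$a=\frac{k(q-1)}N,\qquad b=\frac{k(q-1)(q-2)}{N(N-1)}.$$
Using one column for the large blocks and one for each $i$ shows that $OPT_\infty\le F$, where $F=2Na(k-a)$. Also $OPT_\infty>0$, since the partitions differ.

Take an optimal alignment with at most $Q$ columns. It keeps the large blocks together, since any such alignment costs at most $Nk^2$ and any other costs at least $2|K|$. For each $i\in[N]$, choose as its *home* a column with the largest number $m_i$ of copies of $\{i\}$. At least $a(a-m_i)$ ordered pairs of these copies are separated, so
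$$OPT_Q\ge F+a\sum_i(a-m_i).$$

If $i$ and $i'$ share a home, each of the $b$ partitions containing both singletons has one of them away from home. Hence $(a-m_i)+(a-m_{i'})\ge b$. There are at most $Q$ homes, so we can form at least $\frac{N-Q}2=\frac Q2$ disjoint pairs of this kind. Therefore
$$\frac{OPT_Q}F\ge1+\frac{abQ}{4Nak}=1+\frac b{8k}\ge1+\frac{(q-1)(q-2)}{32Q^2}.\qquad∎$$

## 5 An Approximation Algorithm for $\mathrm{GPC}_k$

**Theorem 8** *For every fixed $\varepsilon\in(0,1]$ there is a randomized algorithm, polynomial in $k$ and $|\Sigma|$, that returns an alignment with at most $q+\lceil4q/\sqrt\varepsilon\rceil$ columns and expected cost at most $\left(\frac{29}{20}+\varepsilon\right)OPT_\infty$.*

We compute a fractional alignment, round it in two ways, keep the cheaper result, and apply Theorem 7(i). The plan of combining a rounding by whole clusters with a rounding by pivots comes from the work of Cao et al. [5] on correlation clustering. The analysis by triangles and the use of a nonlinear rounding function follow [1, 6]. Here two blocks of one partition may never share a column, so we use a whole partition as the pivot and need a rounding function that preserves fractional matchings.

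We use the following notation.

- A *fractional alignment* $\mu$ gives a weight $\mu_C\ge0$ to each possible column so that $\sum_{C\ni v}\mu_C=1$ for every block $v$. Its cost is $L=\sum_C\mu_C\,cost(C)$.
- For blocks $u,v$, let $y(u,v)=\sum_{C\ni u,v}\mu_C$ and $d(u,v)=1-y(u,v)$.
- Let $\rho(d)=\frac{d^2}{1+d}$ and $R=\sum_x\sum_{j,r\in[k]}\rho(d(x_j,x_r))$.

The symmetric quantity $d(u,v)$ is the weight of the columns that contain $u$ but not $v$. So $d$ satisfies the triangle inequality and, as in (1), $L=\sum_x\sum_{j,r\in[k]}d(x_j,x_r)$. Also $\sum_{v\in P_j}y(u,v)\le1$ for all $u$ and $j$.

The first lemma is essentially the scheme of [12]. We include a proof for our setting.

**Lemma 9 (solving the relaxation)** *For every fixed integer $\tau\ge1$, a fractional alignment with $L\le\left(1+\frac1\tau\right)OPT_\infty$ can be computed in polynomial time.*

**Proof.** Identify sets with their 0–1 vectors, and let $\bar C=\frac1k\sum_jC_j$. For every vector $z$,
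$$k\sum_j\|C_j-z\|^2=cost(C)+k^2\|z-\bar C\|^2. \tag{2}$$
If $z$ is the average of $\tau$ independent uniform samples from $C_1,\dots,C_k$, the last term has expectation $cost(C)/\tau$. Let $Z$ be the set of all averages of $\tau$ vectors, each a block or $\emptyset$. Then $|Z|\le(kq+1)^\tau$, and for each $C$ some $z\in Z$ makes (2) at most $\left(1+\frac1\tau\right)cost(C)$.

Take nonnegative variables $m_z$ and $m_{z,j,S}$, for $z\in Z$, $j\in[k]$ and $S\in P_j\cup\{\emptyset\}$. Minimize $k\sum m_{z,j,S}\|S-z\|^2$ subject to
$$\sum_Sm_{z,j,S}=m_z\ \text{ for all }z,j,\qquad\sum_zm_{z,j,S}=1\ \text{ for all }j\text{ and }S\in P_j.$$
An optimal alignment yields a solution of value at most $\left(1+\frac1\tau\right)OPT_\infty$.

Given an optimal solution, cut the interval $[0,m_z)$, for each $j$, into pieces of lengths $m_{z,j,S}$. Each of the at most $kq+1$ pieces of the common refinement specifies a column, and we add its length to the weight of that column. Doing this for all $z$ gives a fractional alignment. By (2), its cost is at most the value of the linear program. ∎

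**Rounding 1** is the correlated rounding of Kleinberg and Tardos [11]. Draw the columns of positive weight one at a time, without replacement, with probabilities proportional to $\mu$. The blocks of the drawn column that are not yet placed form a new column.

**Lemma 10 (cost of Rounding 1)** *Rounding 1 has expected cost $2L-2R$.*

**Proof.** Two blocks at distance $d$ are separated exactly when the first drawn column that contains either of them contains only one. This has probability $\frac{2d}{1+d}=2d-2\rho(d)$. Now apply (1). ∎

**Rounding 2** uses the function
$$\psi(d)=\min\left\{1,\max\left\{0,\,2d-\tfrac12\right\}\right\}.$$
Choose $h\in[k]$ uniformly. Independently for each $j\ne h$, draw a perfect matching between $P_h$ and $P_j$ that contains each pair $(u,v)$ with probability at least $1-\psi(d(u,v))$. Each block of $P_h$ forms a column with its partners.

To see that such matchings exist, consider the $q\times q$ matrix with entries $1-\psi(d(u,v))$. Each positive entry is at most $\min\{1,\,2y(u,v)-\frac12\}$. A row or column with $m\ge2$ positive entries therefore has sum at most $2-\frac m2\le1$, and one with $m\le1$ also has sum at most 1. So we can increase the entries until the matrix is doubly stochastic, and sample from a Birkhoff–von Neumann decomposition.

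**Lemma 11 (the inequality for one triangle)** *Let $d_1,d_2,d_3\in[0,1]$ satisfy the triangle inequalities, and let $\psi_i=\psi(d_i)$. Then*
$$2(\psi_1+\psi_2+\psi_3)-(\psi_1\psi_2+\psi_1\psi_3+\psi_2\psi_3)\le\tfrac{58}{11}\left(\rho(d_1)+\rho(d_2)+\rho(d_3)\right).$$

**Proof.** Assume $d_1\le d_2\le d_3$, and let $\delta=\psi_3-\psi_2$. Then $0\le\delta\le2(d_3-d_2)\le2d_1$. The left side equals $g(\psi_2)+g(\psi_3)+W$, where
$$g(t)=2t-\tfrac12t^2,\qquad W=2\psi_1-\psi_1(\psi_2+\psi_3)+\tfrac12\delta^2.$$
We bound the three terms separately. If $d\ge\frac14$ and $t=\psi(d)$, then $d\ge\frac t2+\frac14$. Since $\rho$ is increasing,
$$\rho(d)\ge\frac{(t+\frac12)^2}{2t+5}. \tag{3}$$

First, $g(\psi(d))\le\frac{58}{11}\rho(d)$ for all $d$. For $d\le\frac14$ the left side is zero. Otherwise this follows from (3) and the identity
$$\tfrac{58}{11}\left(t+\tfrac12\right)^2-(2t+5)g(t)=t\left(t-\tfrac12\right)^2+\tfrac1{44}\left(210t^2-219t+58\right).$$
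The last quadratic is positive, since $219^2=47961<48720=4\cdot210\cdot58$.

It remains to show that $W\le\frac{58}{11}\rho(d_1)$.

**Case 1:** $d_1\le\frac14$. Then $\psi_1=0$, and $W=\frac12\delta^2\le2d_1^2\le\frac52\rho(d_1)$.

**Case 2:** $d_1>\frac14$. Let $t=\psi_1$. We have $\delta\le t+\frac12$, because $2d_1=t+\frac12$ if $d_1\le\frac34$, and $\delta=0$ otherwise. Using $\psi_2+\psi_3\ge2t+\delta$ and then $-t\le\delta-t\le\frac12$, we get
$$W\le2t-2t^2+\tfrac12\left((\delta-t)^2-t^2\right)\le2t-2t^2+\tfrac18.$$
Moreover,
$$\tfrac{21}4\left(t+\tfrac12\right)^2-(2t+5)\left(2t-2t^2+\tfrac18\right)=4t^3+\tfrac1{16}\left(180t^2-80t+11\right).$$
This is positive, since $80^2<4\cdot180\cdot11$. By (3), $W\le\frac{21}4\rho(d_1)\le\frac{58}{11}\rho(d_1)$. ∎

**Lemma 12 (cost of Rounding 2)** *Rounding 2 has expected cost at most $\frac{58}{11}R$.*

**Proof.** Fix $x$, and write $\psi_{jr}=\psi(d(x_j,x_r))$ and $\rho_{jr}=\rho(d(x_j,x_r))$. Given $h$, the blocks $x_j$ and $x_r$ are together whenever both lie in the column of $x_h$. By independence, they are separated with probability at most $\psi_{hj}+\psi_{hr}-\psi_{hj}\psi_{hr}$. This bound also holds when $h\in\{j,r\}$, since $\psi_{hh}=0$, and it is trivial when $j=r$.

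Average this bound over the three cyclic shifts of $(h,j,r)$ and apply Lemma 11. The expected contribution of $x$ is then at most
$$\frac1k\sum_{h,j,r}\left(\psi_{hj}+\psi_{hr}-\psi_{hj}\psi_{hr}\right)\le\frac{58}{11}\cdot\frac1{3k}\sum_{h,j,r}\left(\rho_{hj}+\rho_{hr}+\rho_{jr}\right)=\frac{58}{11}\sum_{j,r}\rho_{jr}.\qquad∎$$

**Proof of Theorem 8.** The cheaper of the two roundings has expected cost at most
$$\tfrac{29}{40}(2L-2R)+\tfrac{11}{40}\cdot\tfrac{58}{11}R=\tfrac{29}{20}L.$$
Use Lemma 9 with $\tau=\lceil4/\varepsilon\rceil$ and Theorem 7(i) with $Q=q+\lceil4q/\sqrt\varepsilon\rceil$. The expected ratio is at most $\frac{29}{20}\left(1+\frac\varepsilon4\right)^2\le\frac{29}{20}+\varepsilon$. ∎

Rounding 2 leaves no gaps, which gives a consequence for $\mathrm{PC}_k$ itself.

**Theorem 13** *For every fixed $k\ge3$, one can compute in randomized polynomial time a gap-free alignment of expected cost at most $\frac{8k-8}{9k-10}\left(2-\frac2k\right)OPT_\infty$. The factor is $\frac{64}{51}$ for $k=3$ and $\frac{18}{13}$ for $k=4$.*

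**Proof.** There are at most $(q+1)^k$ possible columns, so linear programming gives $L\le OPT_\infty$. Let $D=\sum_x\sum_{j,r}d(x_j,x_r)^2$. Let Rounding 3 be Rounding 2 with $\psi(d)$ replaced by $d$. It is well defined because the row and column sums of $y$ are at most 1.

For either choice of $\psi$, sum the separation bound in the proof of Lemma 12 over the pairs $j\ne r$ only. The expected contribution of $x$ is at most
$$\left(2-\frac2k\right)\sum_{j\ne r}\psi_{jr}-\frac1k\sum_{h,j,r\text{ distinct}}\psi_{hj}\psi_{hr}.$$

For Rounding 2 we have $\psi(d)\le2d^2$, so the expected cost is at most $\frac{4(k-1)}kD$. For Rounding 3, adding the three inequalities of the form $d_1^2\le d_1(d_2+d_3)$ gives
$$d_1d_2+d_1d_3+d_2d_3\ge\tfrac12\left(d_1^2+d_2^2+d_3^2\right).$$
So its expected cost is at most $\left(2-\frac2k\right)L-\frac{k-2}{2k}D$.

Return the cheaper result. Averaging the two bounds with weights $\frac{k-2}{9k-10}$ and $\frac{8k-8}{9k-10}$ cancels $D$ and gives the claim. ∎

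We do not claim that these approximation ratios are optimal. However, no rounding can guarantee a factor below $\frac43$ relative to $L$ for all $k$, as the following adaptation of an example in [5] shows.

Take the $k=2q-1$ matchings of a one-factorization of the complete graph on $2q$ nodes [8], and let $T=\binom{2q}3$. Each of the $6T$ ordered pairs of adjacent edges lies in exactly one triangle. Giving weight $\frac12$ to the star at every node yields $L=3T$. In an alignment, a triangle that is not contained in one column contributes at least 4 to (1). A column with $m\le k$ edges contains $O(m\sqrt k)$ triangles, so all columns together contain $O(qk^{3/2})=o(T)$ of them. Thus $OPT_\infty\ge\left(\frac43-o(1)\right)L$ as $q\to\infty$.

## References

[1] N. Ailon, M. Charikar and A. Newman. *Aggregating inconsistent information: ranking and clustering*, Journal of the ACM, 55 (5), 2008.

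[2] A. Avidor and M. Langberg. *The multi-multiway cut problem*, Theoretical Computer Science, 377, 2007, pp. 35-42.

[3] H.-J. Bandelt, Y. Crama and F. C. R. Spieksma. *Approximation algorithms for multi-dimensional assignment problems with decomposable costs*, Discrete Applied Mathematics, 49, 1994, pp. 25-50.

[4] P. Berman, B. DasGupta, M.-Y. Kao and J. Wang. *On constructing an optimal consensus clustering from multiple clusterings*, Information Processing Letters, 104, 2007, pp. 137-145.

[5] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman and L. Vogl. *Understanding the cluster linear program for correlation clustering*, 56th ACM Symposium on Theory of Computing, 2024.

[6] S. Chawla, K. Makarychev, T. Schramm and G. Yaroslavtsev. *Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs*, 47th ACM Symposium on Theory of Computing, 2015.

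[7] E. Dimitriadou, A. Weingessel and K. Hornik. *A combination scheme for fuzzy clustering*, International Journal of Pattern Recognition and Artificial Intelligence, 16, 2002, pp. 901-912.

[8] F. Harary. *Graph Theory*, Addison-Wesley, 1969, Chapter 9.

[9] D. Gusfield. *Partition-distance: a problem and class of perfect graphs arising in clustering*, Information Processing Letters, 82, 2002, pp. 159-164.

[10] B. J. Jain. *The mean partition theorem of consensus clustering*, arXiv:1604.06626, 2016.

[11] J. Kleinberg and É. Tardos. *Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields*, Journal of the ACM, 49 (5), 2002, pp. 616-639.

[12] J. Wang and W. Xie. *Closing the gap: efficient algorithms for discrete Wasserstein barycenters*, arXiv:2511.04607, 2025.
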